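# A Direct Proof of the d-Separation Theorem for Argument Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network representation is useful largely because independences can be read off its graph. Darwiche showed that this holds for argument networks: among disjoint sets of nodes, $d$-separation implies +independence. In this paper, I prove his theorem directly from the path definition of $d$-separation. The proof consists of one lemma about a single arc and one construction that splices two truth assignments. It uses no graphoid axioms, no moral or pruned graph, and no conversion of walks into paths. I also verify his algorithm for singly connected networks whose observed nodes are leaves with one parent.

## 1 INTRODUCTION

A network representation is useful largely because independences can be read off its graph, and $d$-separation is the usual way of reading them [Pearl, 1988]. The central theorem on argument networks says that this test is sound for a logical notion of independence [Darwiche, 1993, Theorem 7]. The standard routes to such a theorem go through a second theorem: either that $d$-separation is sound for the semi-graphoid axioms [Verma and Pearl, 1988], or that it is equivalent to ordinary separation in a derived graph [Lauritzen *et al.*, 1990]. In this paper, I give a proof that needs neither.

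In Section 2, I recall argument networks and express arguments in terms of truth assignments. In Section 3, I prove the theorem and compare the proof with earlier ones. In Section 4, which the main proof does not use, I verify Darwiche's algorithm for singly connected networks with observed single-parent leaves. No proof below relies on a cited result.

## 2 ARGUMENT NETWORKS

Definitions 1–3 are those of [Darwiche, 1993]. I write $\hat v$ for a literal of the primitive proposition $v$. A *state* $\hat X$ of a set $X$ is a conjunction with one literal for each member of $X$, and $\check X$ is a disjunction of the same kind. Empty conjunctions are true and empty disjunctions are false.

### 2.1 Arguments

**Definition 1** *An argument network $\langle\mathcal L,\mathcal A,\mathcal G,\mathcal Q\rangle$ consists of propositional languages $\mathcal L$ and $\mathcal A$ that share no primitive proposition, a finite directed acyclic graph $\mathcal G$ on the primitive propositions of $\mathcal L$, and a sentence $\mathcal Q(p,\hat v)$ of $\mathcal A$ for each literal $\hat v$ and each state $p$ of the parents of $v$. Each conjunction $\mathcal Q(p,v)\wedge\mathcal Q(p,\neg v)$ must be unsatisfiable. The database $\Delta$ of the network consists of the sentences*

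$$\mathcal Q(p,\hat v)\supset(p\supset\hat v).$$

I call the sentences contributed by node $v$ its *table*. The *family* of $v$ consists of $v$ and its parents.

**Definition 2** *Let $\phi$ and $\psi$ be sentences of $\mathcal L$. The argument $\Delta(\phi)$ is the weakest sentence $\alpha$ of $\mathcal A$ such that $\Delta\cup\{\alpha\}\models\phi$. The conditional argument $\Delta(\psi\mid\phi)$ is $\Delta(\phi\supset\psi)\wedge\neg\Delta(\neg\phi)$.*

### 2.2 Solutions

Fix a truth assignment $\omega$ for $\mathcal A$. A *solution* is a truth assignment to the nodes that, together with $\omega$, satisfies every table. Then

$$\omega\models\Delta(\phi)\quad\text{iff}\quad\text{every solution satisfies }\phi.\tag{1}$$

Indeed, $\Delta\cup\{\alpha\}\models\phi$ says that every model $\omega$ of $\alpha$ has the property on the right. That property depends on finitely many primitive propositions, so some sentence expresses it, and this sentence is the weakest $\alpha$. It follows that

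$$\omega\models\Delta(\psi\mid\phi)\quad\text{iff}\quad\text{some solution satisfies }\phi\text{, and all that do satisfy }\psi.\tag{2}$$

With $\omega$ fixed, the table of $v$ constrains only the family of $v$. Moreover,

$$\text{whatever values the parents of }v\text{ have, some value of }v\text{ satisfies its table.}\tag{3}$$

This is because the parents satisfy just one state $p$, and $\omega$ satisfies at most one of $\mathcal Q(p,v)$ and $\mathcal Q(p,\neg v)$.

## 3 INDEPENDENCE

Throughout this section, $I$, $J$, and $K$ are disjoint sets of nodes.

**Definition 3** *$+Ind_\Delta(I,K,J)$ holds when $\Delta(\check I\mid\hat K\wedge\hat J)\models\Delta(\check I\mid\hat K)$ for all $\check I$, $\hat J$, and $\hat K$.*

A *path* is a sequence of one or more distinct nodes in which consecutive nodes are joined by an arc, in either direction. A *collider* is an interior node at which both adjacent arcs of the path point inward. Every node counts as its own descendant.

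**Definition 4** *A path is active if none of its arcs has its tail in $K$ and each of its colliders has a descendant in $K$. The set $K$ $d$-separates $I$ from $J$ if no active path leads from $I$ to $J$.*

This is the criterion of [Pearl, 1988]: when the ends of a path lie outside $K$, the condition on tails says exactly that no non-collider lies in $K$. The theorem to be proved is the following:

**Theorem 1 (Darwiche)** *In any argument network, if $K$ $d$-separates $I$ from $J$, then $+Ind_\Delta(I,K,J)$.*

### 3.1 Active paths

The proof uses two sets of nodes:

$$\begin{aligned}
R&=\{v:\text{ some active path leads from }I\text{ to }v\},\\
S&=\{v\in R:\ v\text{ has a descendant in }I\cup K\}.
\end{aligned}$$

Note that $I\subseteq S$ and $R\cap K\subseteq S$. Apart from arcs with their tail in $K$, the set $R$ is closed under children and the set $S$ is closed under parents:

**Lemma 1** *Let $u\to v$ be an arc with $u\notin K$.*

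*(a) If $u\in R$, then $v\in R$.*

*(b) If $v\in S$, then $u\in S$.*

**Proof.** Initial segments of active paths are active, so every node on an active path from $I$ is in $R$.

(a) Take an active path from $I$ to $u$. If $v$ is not already on it, append $u\to v$. This creates no collider.

(b) Descendants of $v$ are descendants of $u$, so it suffices to show that $u\in R$. Suppose $v$ has a descendant in $K$, and take an active path from $I$ to $v$. If $u$ is not already on it, append $v\leftarrow u$. Only $v$ can become a collider, and it is allowed to be one. Suppose instead that $v$ has no descendant in $K$. Then it has one in $I$, and a directed path $u\to v\to\cdots$ to that descendant avoids $K$. Read backwards, this is an active path from $I$ to $u$. ∎

### 3.2 Splicing solutions

**Proof of Theorem 1.** Let $\omega\models\Delta(\check I\mid\hat K\wedge\hat J)$. By (2), some solution $y$ satisfies $\hat K\wedge\hat J$, and it suffices to show that every solution $x$ satisfying $\hat K$ satisfies $\check I$. Given such an $x$, define $z$ one node at a time, parents before children:

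$$z(v)=\begin{cases}
x(v)&\text{if }v\in S,\\
y(v)&\text{if }v\notin R,\\
\text{a value satisfying the table of }v\text{, by (3)}&\text{if }v\in R\setminus S.
\end{cases}$$

No node of $K$ falls under the third case, so $z$, $x$, and $y$ all agree on $K$. If $v\in S$, then $z$ agrees with $x$ on the family of $v$, by Lemma 1(b). If $v\notin R$, then $z$ agrees with $y$ on the family of $v$, by Lemma 1(a). The remaining tables hold by construction, so $z$ is a solution.

By $d$-separation, $J$ is disjoint from $R$. Hence $z$ satisfies $\hat K\wedge\hat J$, and therefore $\check I$, by (2). Since $I\subseteq S$, the solution $x$ satisfies $\check I$ as well. ∎

**Example 1** Let $\mathcal G$ be $i\to c\leftarrow j$, with $I=\{i\}$, $J=\{j\}$, and $K=\emptyset$. Then $R=\{i,c\}$ and $S=\{i\}$. Suppose that under $\omega$ the tables say only $c\equiv i\wedge j$. If $x$ makes only $i$ true and $y$ makes only $j$ true, then $z$ makes all three nodes true. Its value at $c$ comes from neither $x$ nor $y$, which is why the third case is needed.

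The proof is unchanged if $\check I$ and $\hat J$ are replaced by arbitrary sentences over $I$ and $J$, respectively.

### 3.3 Earlier proofs

The proofs are omitted from [Darwiche, 1993], but the route is indicated. One verifies the semi-graphoid axioms for +independence and shows that each node is +independent of its nondescendants given its parents. The conclusion then follows from the theorem of [Verma and Pearl, 1988], whose proof is an induction on the nodes with a case analysis on the last one. None of these three steps occurs above. The logical theory is developed further in [Darwiche and Pearl, 1994; Darwiche, 1997].

The shortest earlier route known to me, and the closest to mine, is that of [Lauritzen *et al.*, 1990]. One restricts to the ancestors of $I\cup J\cup K$, forms the moral graph, proves that $d$-separation gives separation there, and splits the tables between the two sides. Moralization can be replaced by cutting the arcs that leave $K$ [Darwiche, 2009]. A categorical form of the argument covers possibilistic networks [Fritz and Klingler, 2023], which is what argument networks become once $\omega$ is fixed. A disconnection criterion is also proved sound for proof-nets in [Di Guardia *et al.*, 2026].

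On that route the splitting is easy, and the work lies in connecting the derived graph to Definition 4. This is a separate proposition in [Lauritzen *et al.*, 1990] and in [Fritz and Klingler, 2023], while [Henson *et al.*, 2014] adopt the derived criterion as their definition. The obstacle is that a connection in the derived graph may use colliders with descendants in $I$ or $J$ but none in $K$. One must reroute it to eliminate all such colliders and make sure that the result is still a path.

The proof above avoids this step by treating the two sides differently. The solution $y$ is kept on *all* nodes outside $R$, so the ancestors of $J$ are never considered, and Lemma 1 involves neither $J$ nor the separation hypothesis. No inactive path is ever formed, so none needs repair.

Several ingredients are borrowed. Reachability along active paths underlies the algorithms of [Geiger *et al.*, 1989] and [Shachter, 1998], and $S$ plays the role of the nodes whose tables Shachter marks as requisite. Filling in values by (3) is the logical counterpart of removing barren nodes. The property that two solutions agreeing on $K$ can be spliced is an embedded multivalued dependency [Fagin, 1977]. A different nonprobabilistic account of $d$-separation, based on sequences of repairs to an assignment, appears in [Zhang *et al.*, 2026].

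## 4 COMPUTING ARGUMENTS

Darwiche also adapts the polytree algorithm of [Pearl, 1988] to argument networks [Darwiche, 1993, Theorem 8]. Its correctness follows from (1) by the usual dynamic programming on a tree, for which I claim no novelty.

Suppose that $\mathcal G$ has exactly one path between any two nodes. Let $\delta$ be a state of some leaves, called *observed*, each having exactly one parent. For an unobserved node $i$ and each child $k$ of $i$, define

$$\begin{aligned}
\pi_i(\hat i)&=\bigwedge_p\Big[\mathcal Q(p,\hat i)\vee\bigvee_{\hat j\text{ in }p}\pi_{j.i}(\neg\hat j)\Big],\\
\lambda_i(\hat i)&=\bigvee_c\lambda_{c.i}(\hat i),\\
\pi_{i.k}(\hat i)&=\pi_i(\hat i)\vee\bigvee_{c\ne k}\lambda_{c.i}(\hat i),
\end{aligned}$$

where $p$ ranges over the states of the parents of $i$, and $c$ over the children of $i$. If $\hat k$ is a literal of $\delta$, let $\lambda_{k.i}(\hat i)=\mathcal Q(\neg\hat i,\neg\hat k)$. If $k$ is unobserved, let

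$$\lambda_{k.i}(\hat i)=\bigwedge_{\hat k}\Big[\lambda_k(\neg\hat k)\vee\bigwedge_q\Big(\mathcal Q(q\wedge\neg\hat i,\neg\hat k)\vee\bigvee_{\hat j\text{ in }q}\pi_{j.k}(\neg\hat j)\Big)\Big],$$

where $q$ ranges over the states of the parents of $k$ other than $i$.

**Theorem 2 (Darwiche)** *For such $\mathcal G$ and $\delta$, and every unobserved node $i$,*

$$\Delta(\delta\supset\hat i)\equiv\pi_i(\hat i)\vee\lambda_i(\hat i).$$

**Proof.** Fix $\omega$. Say that a set of nodes *admits* $\phi$ if some assignment satisfies $\phi$ together with the tables and observations of those nodes. For neighbors $w$ and $v$, let $T_{w.v}$ be the nodes on the side of $w$ when the arc between them is deleted.

For fixed $v$, these sets are disjoint. The tables of $T_{w.v}$ mention no node outside it, except $v$ when $w$ is a child of $v$. So once the family of $v$ has values, the sets can be satisfied separately. That is, let $v$ be unobserved, $p$ a state of its parents, and $N$ a set of its neighbors. Then $\{v\}\cup\bigcup_{w\in N}T_{w.v}$ admits $p\wedge\hat v$ exactly when

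> $(*)$ $\mathcal Q(p,\neg\hat v)$ is false, $T_{j.v}$ admits the literal of $j$ in $p$ for each parent $j\in N$, and $T_{c.v}$ admits $\hat v$ for each child $c\in N$.

I claim that for each arc $i\to k$,

$$\pi_{i.k}(\neg\hat i)\text{ is false iff }T_{i.k}\text{ admits }\hat i,\qquad
\lambda_{k.i}(\neg\hat i)\text{ is false iff }T_{k.i}\text{ admits }\hat i.$$

Use induction on the size of the set in question. By the induction hypothesis, $\pi_{i.k}(\neg\hat i)$ is false exactly when $(*)$ holds for some $p$, with $\hat v=\hat i$ and $N$ all neighbors of $i$ but $k$. If $k$ is unobserved, then likewise $\lambda_{k.i}(\neg\hat i)$ is false exactly when $(*)$ holds for some $\hat v=\hat k$ and some $p=q\wedge\hat i$, with $N$ all neighbors of $k$ but $i$. If $\hat k$ is observed, then $T_{k.i}=\{k\}$, which admits $\hat i$ exactly when $\mathcal Q(\hat i,\neg\hat k)$ is false. This proves the claim.

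Finally, apply $(*)$ at $i$ with all its neighbors. It shows that $\pi_i(\hat i)\vee\lambda_i(\hat i)$ is false exactly when some solution satisfies $\delta\wedge\neg\hat i$. By (1), this is when $\Delta(\delta\supset\hat i)$ is false. ∎

## CONCLUSION

I have proved from the definitions that $d$-separation implies +independence in argument networks. The active paths from $I$ divide the nodes into three parts: one copied from a first solution, one copied from a second, and one recomputed from the tables. Checking that the parts fit together requires looking at only one arc at a time.

## References

[Darwiche, 1993] A. Darwiche. Argument calculus and networks. In *Proceedings of UAI*, 1993. arXiv:1303.1504.

[Darwiche, 1997] A. Darwiche. A logical notion of conditional independence: properties and applications. *Artificial Intelligence*, 97:45–82, 1997.

[Darwiche, 2009] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

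[Darwiche and Pearl, 1994] A. Darwiche and J. Pearl. Symbolic causal networks. In *Proceedings of AAAI*, 1994.

[Di Guardia *et al.*, 2026] R. Di Guardia, T. Ehrhard, J. Evrard, and C. Faggian. Bayesian networks and proof-nets: the proof-theory of Bayesian inference. arXiv:2602.04045, 2026.

[Fagin, 1977] R. Fagin. Multivalued dependencies and a new normal form for relational databases. *ACM Transactions on Database Systems*, 2:262–278, 1977.

[Fritz and Klingler, 2023] T. Fritz and A. Klingler. The d-separation criterion in categorical probability. *Journal of Machine Learning Research*, 24, 2023. arXiv:2207.05740.

[Geiger *et al.*, 1989] D. Geiger, T. Verma, and J. Pearl. d-Separation: from theorems to algorithms. In *Proceedings of UAI*, 1989. arXiv:1304.1505.

[Henson *et al.*, 2014] J. Henson, R. Lal, and M. F. Pusey. Theory-independent limits on correlations from generalised Bayesian networks. arXiv:1405.2572, 2014.

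[Lauritzen *et al.*, 1990] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Shachter, 1998] R. D. Shachter. Bayes-Ball: the rational pastime. In *Proceedings of UAI*, 1998.

[Verma and Pearl, 1988] T. Verma and J. Pearl. Causal networks: semantics and expressiveness. In *Proceedings of UAI*, 1988. arXiv:1304.2379.

[Zhang *et al.*, 2026] A. Zhang, Q. Luo, L. Bielicke, E. Jun, and A. Chlipala. Causality and semantic separation. *Proceedings of the ACM on Programming Languages*, 10(PLDI), Article 196, 2026. arXiv:2604.22041.
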